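# Worst-case complexity of memory effects in the dynamics of Boolean networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the thermodynamic limit, a random Boolean network is described exactly by an equation for the distribution of single-site trajectories. Without memory, this equation gives the magnetization $m(t)$ in polynomial time. When a site also reads its own state, it involves exponentially many order parameters. We ask whether this cost belongs to the problem or only to the formalism, taking the ensemble, including its connectivity, as part of the input. For noiseless networks with one step of memory, we prove that deciding whether $m(t)\ge1/2$ or $m(t)\le-1/2$ is PSPACE-complete. At every fixed rational noise level $0<p<1/2$, the same problem with thresholds $\pm(1-2p)/2$ is #P-hard under Turing reductions. In the noiseless case, PSPACE-completeness also holds at connectivity two with logarithmically long memory, and for one fixed ensemble of three-bit sites driven by a global signal. Unless P = PSPACE, no polynomial-time closure of the equations is accurate for all ensembles.

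## I. INTRODUCTION

Random Boolean networks were introduced by Kauffman [1] as a caricature of gene regulation. Each of $N$ binary sites is updated by a randomly chosen function of $k$ randomly chosen sites. Although individual networks behave in complicated ways, their macroscopic dynamics can be very simple. As $N\to\infty$ the magnetization obeys a one-dimensional recursion, the one given by the annealed approximation [2].

Mozeika and Saad [3] derived this recursion from a generating functional equation for whole single-site trajectories. Their equation also covers networks with *memory*, in which the next state of a site depends on its present state. Such rules occur in the yeast cell-cycle model [4], and the annealed approximation is known to fail for them [5]. It was observed in [3] that with memory the number of order parameters grows exponentially in time, and the construction of systematic approximations was left as an open problem.

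Much has been done on that problem within the closely related dynamic cavity method [6]. The equations are tractable when sites never return to a previous state [7]. For general rules, matrix-product truncations give accurate results at polynomial cost in many examples [8–10]. We know of no result that limits such methods in general. Counting order parameters does not give one, since a quantity defined through many variables may still be easy to compute.

We therefore ask how hard it is to compute the limiting magnetization, by any method. The ensemble, including $k$, is part of the input, and all statements concern the worst case. Without memory the problem is solvable in polynomial time. With one step of memory and no noise it is PSPACE-complete, even if only the sign of a magnetization of order one is wanted. At any fixed rational noise level below $1/2$ it remains #P-hard.

The closest earlier results are those of Arora, Rabani and Vazirani [11] and of Pudlák [12]. They showed that an infinite population of long words, mating at random under a programmable rule, can simulate polynomial space in polynomially many generations. We borrow from them the idea of using independent samples from a population to traverse an exponentially large computation tree. Reachability in finite Boolean networks is also PSPACE-complete [13], but there the wiring is designed and the time horizon is exponential.

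In our setting the horizon is polynomial and the wiring is uniformly random. A site stores a single bit, which is also its only output, and it cannot see which gates its inputs use. The main work is to compute under these restrictions. We write words along the time axis, let sites identify their inputs by a three-step test, and multiply the frequency of rare words without mixing them. To treat noise we use polynomial interpolation, as is customary in counting complexity [14], in a form similar to zero-noise extrapolation for quantum circuits [15].

Section II defines the model and the computational problem. Section III develops the tools in networks with time-dependent gates. The complexity results are proved in Section IV and discussed in Section V. Two longer proofs are given in the appendices.

## II. MODEL

Site $i$ has a state $\sigma_i(t)\in\{0,1\}$, called OFF or ON, and a spin $2\sigma_i(t)-1$. It draws $k\ge2$ inputs $i_1,\dots,i_k$ uniformly, and a Boolean gate $\alpha_i$ from a given distribution. All these choices are independent and quenched. The sites are updated in parallel by

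$$\sigma_i(t+1)=\alpha_i\big(\sigma_i(t);\sigma_{i_1}(t),\dots,\sigma_{i_k}(t)\big)\oplus\zeta_i(t),\tag{1}$$

where the noise bits $\zeta_i(t)$ are independent and equal 1 with probability $p<1/2$. We write $\theta=1-2p$. The initial states are independent, with magnetization $m(0)$. The network is *memoryless* if no gate depends on its first argument.

For $N\to\infty$, the distribution $P_t$ of the trajectory $\boldsymbol\sigma=(\sigma(0),\dots,\sigma(t))$ of one site satisfies [3]

$$P_{t+1}(\boldsymbol\sigma)=P_0(\sigma(0))\sum_{\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_k}\ \prod_{j=1}^kP_t(\boldsymbol\sigma_j)\ \overline{\prod_{s=0}^{t}P_\alpha\big(\sigma(s+1)\,|\,\sigma(s);\sigma_1(s),\dots,\sigma_k(s)\big)}.\tag{2}$$

Here $P_\alpha$ is the transition probability of (1), and the bar averages over the gate. We denote by $m(t)$ the mean spin at time $t$ under $P_t$. Note that $|m(t)|\le\theta$ for $t\ge1$.

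Equation (2) describes the root of an infinite $k$-ary tree in which the inputs of a site are its children. Indeed, the backward neighborhood of depth $t$ in the finite network is a tree with probability at least $1-k^{2t+2}/N$. We work on the tree throughout. The trajectory of a site then depends only on the subtree rooted at it, and disjoint subtrees are independent.

To keep instances explicit, we use gates of the form

$$\alpha\Big(\sigma_0;\ \sigma_1,\ \sigma_2,\ \sum_{j=3}^k\sigma_j\Big),\tag{3}$$

where $\sigma_0$ is the state of the site itself. Such a gate is given by a table of $8(k-1)$ bits. An *ensemble* consists of $k$, a list of these tables, their probabilities, and $m(0)$. The probabilities and $m(0)$ are rationals written in binary. The noise level $p$ is a fixed rational.

The *prediction problem* is the following. Given an ensemble and a time $t$ in unary, with the promise that $|m(t)|\ge\theta/2$, find the sign of $m(t)$.

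We use two standard facts. Deciding the truth of a quantified Boolean formula is PSPACE-complete [16], and counting the satisfying assignments of a Boolean formula is #P-complete [14].

## III. NETWORKS WITH TIME-DEPENDENT GATES

A *scheduled network* of duration $T$ has $k=2$ and starts with all sites OFF. Each site independently receives a *type* from a finite list, and we call the probability of a type its *frequency*. A type prescribes a gate $\alpha_t(\sigma_0;\sigma_1,\sigma_2)$ for each step $t\to t+1$ with $t<T$. We may split a type into *variants*, which differ in specified steps and are otherwise treated as one type.

### A. Removing the schedule

If the magnetization takes a different value at each time, a site can find the time by counting its ON inputs. This turns a scheduled network into an ordinary one.

**Proposition III.1.** *Let a scheduled network of duration $T$ at noise level $p$ be given, together with rationals $0<\eta\le\theta/50$ and $\tilde m(0),\dots,\tilde m(T)\le-0.9\,\theta$ such that*

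$$|m(t)-\tilde m(t)|\le\eta,\qquad|\tilde m(t)-\tilde m(s)|>4\eta\quad(s\ne t).\tag{4}$$

*Let $E$ be a type of frequency at most $1/2$, and let $x$ be the probability that a site has type $E$ and is ON at time $T$. Given a rational $y\in[0,1/2]$ and an integer $B\ge1$, one can construct an ensemble of gates (3), with $m(0)=-1$, that has the following property. If $|x-y|\ge2^{-B}$, then at all times $t\ge T+B+1$ its magnetization has the sign of $x-y$ and modulus at least $\theta/2$. The construction takes time polynomial in $B$, $1/\eta$ and the size of the data.*

The proof is in Appendix A.

We use four kinds of types. A *clock* type has constant gates, with output 0 before its switching time and 1 from then on. The *idle* type always outputs 0. The *relay* type and the *cell* types keep their state in every step for which we give no instruction. Unless stated otherwise, relays have frequency $\omega=0.99$, and the clock types that have switched by time $t$ have total frequency

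$$c(0)=0,\qquad c(t)=10^{-3}(1+t/T)\quad(1\le t\le T).\tag{5}$$

The idle type takes up the frequency left over by the others. In the rest of this section $p=0$.

### B. Circuits

A site must first find out whether an input has the type it expects. Let $X\ne Y$ be cell types. The *test of $X$ by $Y$ at input $j$* lasts three steps. Sites of type $X$ flip in the first two steps. Sites of type $Y$ apply, in turn, the gates

$$\sigma_0\sigma_j,\qquad\sigma_0(1-\sigma_j),\qquad\sigma_0\sigma_j .$$

A site of type $Y$ ends ON exactly when it started ON and its input showed $1,0,1$. During the test, every site not of type $X$ has a monotone trajectory, so only an ON site of type $X$ shows this pattern. The test therefore acts on $Y$ by

$$\sigma_0\leftarrow\sigma_0\cdot\mathbf 1[\text{input $j$ has type $X$ and is ON}],\tag{6}$$

and leaves all other cells as they were. To *copy $X$ to $Y$*, we switch $Y$ ON and perform the test at input 1.

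Time is divided into $W$ *rounds*. The schedule consists of components, which take turns in a fixed order within each round. Each component has its own cell types, one of which is its output type. The *stream* of a site of this type is the word $z_1\dots z_W$ formed by its states at the ends of the component's turns.

The basic component is a *layer*. It has three cell types $I,A,O$, of which $O$ is the output. It is specified by Boolean functions $g_i$ with $g_i(0,0)=0$ and by nonempty sets $J_i\subseteq\{1,2\}$, for $1\le i\le W$. Let $X$ be the output type of the preceding component. In round $i$ the layer does the following.

1. Switch $I$ ON, and test $X$ by $I$ at each input in $J_i$. Call the resulting state $z_i$ of an $I$ site its *fetched bit*.
2. Let $A$ apply the gate $g_i(\sigma_0,\sigma_1)$.
3. Switch $I$ ON, test $I$ by $A$ at input 1, and copy $A$ to $O$.
4. Repeat step 1, and copy $I$ to $A$.

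Suppose that the first input of an $O$ site has type $A$, and that the first input of the latter has type $I$. The $A$ site enters round $i$ in the state $z_{i-1}$, where $z_0=0$. Hence the stream of the $O$ site is

$$z_i'=g_i(z_{i-1},z_i).\tag{7}$$

If either type is wrong, step 3 makes the stream zero. We take $J_i=\{1\}$ unless stated otherwise.

**Proposition III.2.** *Let $F$ be a map between binary words, given by a Boolean circuit, with $F(0)=0$. In polynomial time one can construct a chain of layers with the following property. Suppose that the stream fetched by the first layer is a word $w$ in a given block of positions, and zero elsewhere. Consider a site of the last output type. If the path that follows first inputs from this site carries the types of the chain in the correct order, then its stream is $F(w)$ in a prescribed later block, and zero elsewhere. Otherwise its stream is zero. Only polynomially many further positions are needed.*

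**Proof.** By (7), one layer can replace one position $z_l$ by $g(z_{l-1},z_l)$ and leave the others unchanged. For $i<j$, apply $z_l\leftarrow z_l\oplus z_{l-1}$ for $l=i+1,\dots,j$, and then for $l=j-1,\dots,i+1$. This adds $z_i\oplus\dots\oplus z_{j-1}$ to $z_j$ and restores the other positions. Repeating the procedure with $i+1$ in place of $i$ gives the net effect $z_j\leftarrow z_j\oplus z_i$.

We can thus copy any two computed bits to two unused adjacent positions and apply AND, OR or XOR to them. We compute the OR of all bits of $w$ and replace each negation in the circuit by an XOR with this bit. The new circuit is correct for $w\ne0$, and it outputs $0=F(0)$ for $w=0$. Finally, we copy the outputs to an unused block and erase all other positions with $g_i=0$.

A wrong type anywhere on the path produces a zero stream at that point, and all later layers preserve the zero stream. ∎

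We call such a chain a *processor*.

### C. Amplification

A long path rarely has the correct types, so the nonzero streams of a processor are rare. The next component makes them more frequent. Taking repeated ORs of the two inputs would also multiply the ON clock sites and cells. We avoid this by letting relays respond only to an input that turns OFF.

Let $E$ be the output type of a processor, let $C$ be a new cell type, and let $d\ge2$. A *hop* consists of two steps, with gates

$$\sigma_1\vee\sigma_2\qquad\text{and then}\qquad\sigma_0\wedge\neg(\sigma_1\vee\sigma_2).\tag{8}$$

In each round, the *amplifier* first spends one step switching $C$ OFF. The relays then perform $d$ hops. Type $E$ switches OFF in the first step of the first hop, and type $C$ performs the last hop together with the relays. One more step switches the relays OFF. The output type is $C$.

Assume that all nonzero streams of $E$ have their last 1 in the same position, which we call the *marker*. For $z\ne0$, let $\mu(z)$ be the probability that a site has type $E$ and stream $z$. For streams $z$ with a 1 at the marker, let $\nu(z)$ be the corresponding probability for type $C$. We write $\|\cdot\|$ for the $\ell^1$ norm.

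**Proposition III.3.** *Let $C$ have frequency $\rho$, and let all cells together have frequency at most $\kappa$. There is a rational $G\ge2^{0.9d}$, computable in polynomial time from $d$, $T$ and the times of the hops, such that*

$$\|\nu-\rho G\mu\|\le8d\,\big(\kappa+2^d\|\mu\|\big)\,\rho G\|\mu\|.\tag{9}$$

*After each hop, the probability that a site is an ON relay is at most $2^d\|\mu\|$.*

The proof is in Appendix B. The essential point is that the gain $G$ is the same for all streams.

## IV. RESULTS

### A. Upper bounds

**Proposition IV.1.** *The magnetization $m(t)$ can be computed to $B$ binary digits in space polynomial in $t$, $B$ and the size of the ensemble. For memoryless ensembles it can be computed in polynomial time.*

**Proof.** Evaluate (2) recursively in fixed precision, clipping values to $[0,1]$ and recomputing each value of $P_s$ whenever it is needed. An error $\varepsilon$ in the values of $P_s$ causes an error of at most $k2^{k(s+1)}\varepsilon$ in those of $P_{s+1}$, apart from rounding. Hence $O(kt^2+B)$ digits suffice. The recursion has depth $t$, and each level stores $k+1$ trajectories and a few numbers.

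Without memory, $m(t+1)=f(m(t))$, where $f(m)$ is $\theta$ times the mean output spin of a gate whose inputs are independent with magnetization $m$. For gates (3) this is an explicit binomial sum, and $|f'|\le k$ on $[-1,1]$. It suffices to iterate $f$ with $O(t\log k+B)$ digits. ∎

### B. Noiseless networks

**Proposition IV.2.** *For $p=0$ the prediction problem, with $k$ part of the input, is PSPACE-complete under polynomial-time many-one reductions. It remains so for ensembles that start with all sites OFF and satisfy either $m(s)\ge1/2$ for all $s\ge t$, or $m(s)\le-1/2$ for all $s\ge t$.*

**Proof.** Membership follows from Proposition IV.1. For hardness, let

$$\Phi=\mathsf Q_1u_1\cdots\mathsf Q_nu_n\ \phi(u_1,\dots,u_n)$$

be a quantified formula. By padding, we may assume that its length $|\Phi|\ge n$ exceeds any required constant. For $u\in\{0,1\}^j$, let $\phi_j(u)$ be the truth value obtained by fixing the first $j$ variables to $u$. Thus $\phi_n=\phi$, and $\phi_0$ is the truth value of $\Phi$.

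Let $U_j$ be the uniform distribution on the $2^j$ words $w=(u,\phi_j(u))$. A word $w$ is transmitted as the block $(w,w,1)$, whose final 1 is the marker, and we identify the word with this block. We shall produce small multiples of $U_n,U_{n-1},\dots,U_0$ in turn.

*Components.* The schedule consists of processors $\mathcal P_n,\dots,\mathcal P_0$ with output types $E_n,\dots,E_0$. Between $\mathcal P_j$ and $\mathcal P_{j-1}$ there is an amplifier from $E_j$ to a type $C_j$.

The processor $\mathcal P_n$ begins with a source cell, whose constant gates give it the stream $1^{n+1}0\dots0$. This is followed by $n$ layers. In the $i$th of them, type $A$ has two equally frequent variants, one of which erases position $i$ while the other leaves the stream unchanged. A correct path therefore carries $(u,1)$ with $u$ uniform. The remaining layers map $(u,1)$ to the word $(u,\phi(u))$, and $(u,0)$ to zero.

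For $1\le j\le n$, the processor $\mathcal P_{j-1}$ fetches from $C_j$. It takes the first $j+1$ positions of the block from input 1, the next $j+1$ from input 2, and the marker from both. It computes

$$\big((u,0,b'),\,(u,1,b''),\,1\big)\ \longmapsto\ (u,\ b'\circ b''),\tag{10}$$

where $\circ$ is OR if $\mathsf Q_j=\exists$ and AND if $\mathsf Q_j=\forall$. All other blocks are rejected, that is, mapped to zero. The last processor $\mathcal P_0$ outputs only the bit $b'\circ b''$, and does so in the last round.

By Proposition III.2, the number $\ell$ of cell types and the number $W$ of rounds are polynomial in $|\Phi|$. Neither depends on $d$ or on the frequencies.

Let $\mu_j$ and $\nu_j$ be the measures of Section III C for $E_j$ and $C_j$. Let $\Lambda_j$ be the product of the frequencies of the cell types of $\mathcal P_j$. The two subtrees read by a processor are independent of each other and of the types on its path. Hence

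$$\mu_n=\Lambda_nU_n,\qquad\mu_{j-1}=\Lambda_{j-1}\,\mathcal F_j(\nu_j\otimes\nu_j),\tag{11}$$

where $\mathcal F_j$ is the image under (10), with rejected pairs discarded. For $j=1$ this defines a measure $\mu_0$ on $\{0,1\}$, and $x=\mu_0(1)$ is the probability that a site has type $E_0$ and is ON at time $T$. The map $\mathcal F_j$ is linear and does not increase the norm. It accepts $2^{j-1}$ of the $4^j$ pairs of correct words, so

$$\mathcal F_j(U_j\otimes U_j)=2^{-j-1}U_{j-1}.\tag{12}$$

*Frequencies.* Put

$$M=|\Phi|^3,\qquad\rho=2^{-M},\qquad d=10M\ell,\qquad a=2^{-3d/2}.$$

This fixes the duration $T$, which is polynomial, and the gains $G_j$ of the amplifiers. Give frequency $\rho$ to every cell type other than the $E_j$. Define the frequencies of the $E_j$ by

$$\Lambda_n=a,\qquad\Lambda_{j-1}\,2^{-j-1}(\rho G_ja)^2=a.\tag{13}$$

They are rationals computable in polynomial time. Since $a=\rho^{15\ell}$ and $G_j^2a\ge2^{0.3d}=\rho^{-3\ell}$, each is at most $2^{n+1}\rho^{2\ell-2}\le\rho$. We can therefore take $\kappa=\ell\rho$ in Proposition III.3.

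*Errors.* Let $\delta_j=\|\mu_j-aU_j\|/a$ and $\varepsilon=16d\ell\rho$, so that $\delta_n=0$. Suppose that $\delta_j+2\varepsilon\le1$. Then $\|\mu_j\|\le2a$ and $2^d\|\mu_j\|\le\ell\rho$, and (9) gives

$$\|\nu_j-\rho G_jaU_j\|\le(\delta_j+2\varepsilon)\,\rho G_ja.$$

Passing to the tensor square at most triples this relative error. By (11)–(13),

$$\delta_{j-1}\le3\cdot2^{j+1}(\delta_j+2\varepsilon).$$

Thus $\delta_j+2\varepsilon$ grows by a factor of at most $2^{n+4}$ at each level. For large $|\Phi|$ we have $2\varepsilon\,2^{n(n+4)}\le1/100$. The supposition therefore holds at every level, and

$$|x-a\phi_0|\le a/100.\tag{14}$$

*Removing the schedule.* Let $b(t)=(1+m(t))/2$ be the density of ON sites. Cells contribute at most $\ell\rho$ to it. Except in the middle of a hop, relays also contribute at most $\ell\rho$, by Proposition III.3. In the middle of a hop they contribute $\omega[1-(1-b(t-1))^2]$. Hence $b(t)$ is within $5\ell\rho$ of

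$$\tilde b(t)=\begin{cases}c(t)+\omega\big[1-(1-c(t-1))^2\big]&\text{in the middle of a hop,}\\ c(t)&\text{otherwise.}\end{cases}$$

Values of the first kind lie between $2.9\times10^{-3}$ and $6\times10^{-3}$, and those of the second kind are at most $2\times10^{-3}$. Both expressions increase by at least $10^{-3}/T$ per unit time. So, for large $|\Phi|$, the hypotheses of Proposition III.1 hold with $\tilde m=2\tilde b-1$ and $\eta=10^{-4}/T$.

Apply that proposition with $E=E_0$, $y=a/2$ and $2^{-B}=a/4$. By (14), the magnetization of the resulting ensemble at all times from $T+B+1$ on is at least $1/2$ if $\Phi$ is true, and at most $-1/2$ if $\Phi$ is false. ∎

In particular, for noiseless ensembles it is PSPACE-hard to predict the sign of the magnetization at long times.

### C. Noisy networks

Noise corrupts the long words used above. However, the output of a single processor is a polynomial of low degree in the noise strength. Memory lets us vary this strength, because a site that keeps its state accumulates noise.

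**Proposition IV.3.** *Fix a rational $0<p<1/2$. The prediction problem, with $k$ part of the input, is #P-hard under polynomial-time Turing reductions. The reduction is correct whatever answers are given to queries that violate the promise.*

**Proof.** Let $\phi$ be a formula in $n$ variables with $Z$ satisfying assignments. Take the processor $\mathcal P_n$ above, modified to output only $\phi(u)$, in the last round. Let its $\ell$ cell types make up the whole network, with frequency $1/\ell$ each. This scheduled network has polynomial duration $T_0$ and reads only first inputs.

Let $R(\vartheta)$ be the probability that a site has the output type and is ON at time $T_0$, when the noise level is $(1-\vartheta)/2$. The state of the root depends on at most $T_0^2$ noise bits, so $R$ is a polynomial of degree at most $T_0^2$. By Proposition III.2,

$$R(1)=\ell^{-\ell}\,2^{-n}Z.\tag{15}$$

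For an integer $r\ge1$ and $\lambda\in[0,1]$, define a second network, of duration $T=rT_0$, at the actual noise level $p$. Follow each original step by $r-1$ steps in which the cells keep their state. Multiply all cell frequencies by $\lambda$. Fill the remaining frequency $1-\lambda$ with clock and idle types, a fraction $c(t)$ of which have switched by time $t$. Let $R_r(\lambda)$ be the probability that a site has the output type and is ON at time $T$.

The state of the root depends on the types of at most $T+1$ sites, so $R_r$ is a polynomial of degree at most $T+1$. At $\lambda=1$ there are only cells, and each original gate is followed by $r$ independent applications of the noise. Therefore

$$R_r(1)=R(\theta^r).\tag{16}$$

Put $\eta=10^{-4}\theta/T$, $\tilde m(0)=-1$, and $\tilde m(t)=\theta(2c(t)-1)$ for $t\ge1$. Then $|m(t)-\tilde m(t)|\le2\lambda$, so Proposition III.1 applies whenever $\lambda\le\eta/2$. One query to the prediction problem now compares $R_r(\lambda)$ with any chosen $y$. The answer is correct unless the two differ by less than $2^{-B}$. Bisection determines $R_r(\lambda)$ to within $2^{1-B}$ using $B$ queries.

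Do this at $\lambda=i\eta/(2T+4)$ for $i=1,\dots,T+2$, and obtain $R_r(1)$ by Lagrange interpolation. Repeat for $r=1,\dots,T_0^2+1$. The numbers $\theta^r$ are distinct, so by (16) a second interpolation gives $R(1)$. All interpolation coefficients are rationals with polynomially many digits, and they do not depend on $B$. A polynomial value of $B$ therefore makes the final error smaller than $\ell^{-\ell}2^{-n-1}$, and (15) determines $Z$. ∎

### D. Bounded connectivity

In Proposition IV.2, the many extra inputs serve only to tell the time and to read out the answer. A longer memory or an external signal can replace them.

**Proposition IV.4.** *For $p=0$, the prediction problem is PSPACE-complete in each of the following settings.*

*(a) The connectivity is $k=2$. Gates are given by full truth tables, and read the two inputs and the last $L$ states of the site, with $L=O(\log t)$. All states up to time 0 are OFF.*

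*(b) The ensemble is a single fixed one, with $k=3$, three bits per site and two equally likely kinds of site. The input is a word of length $t$ over a fixed alphabet, whose letters select the update rule for all sites at successive steps. The magnetization is that of the first bit.*

**Proof.** The recursion in Proposition IV.1 gives membership in both cases. For hardness, take the scheduled network of Proposition IV.2. Append one step in which all types except $E_0$ switch OFF, followed by $3d/2+1$ steps with the gate $\sigma_1\vee\sigma_2$. Let $T'$ be the new duration. The final density is $1-(1-x)^{2/a}$. By (14), it exceeds $0.86$ if $\Phi$ is true and is at most $0.02$ otherwise. It remains to simulate this network.

(a) Let $s_1\dots s_r$ be the binary digits of the scheduled time $s$, with $r=\lceil\log_2T'\rceil$. Each site writes in succession, for $s=0,\dots,T'-1$, the frames

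$$0\ 111\ 0\ s_10\ s_20\cdots s_r0\ \sigma(s)\ \sigma(s+1).$$

Let $L$ be twice the frame length. The pattern $111$ occurs exactly once per frame. Hence the last $L$ states determine the position within the frame, the time $s$, and the bit $\sigma(s)$ that ended the previous frame. This is also true in the first frame, which is preceded by zeros.

A site can therefore write every symbol but the last from its own past. When the last symbol is due, the site and its two inputs are all displaying their values $\sigma(s)$, so it can apply its scheduled gate. The truth tables have size $2^{L+2}$, which is polynomial.

(b) Each site has a quenched fair bit $\xi$ and a state $(\sigma,\sigma',f)$, initially zero. Subscripts refer to inputs. The letters are the following instructions:

- $f\leftarrow1$;
- $f\leftarrow f_3\wedge\mathbf 1[\xi=b]$, for $b=0,1$;
- if $f=1$ then $\sigma'\leftarrow\alpha(\sigma;\sigma_1,\sigma_2)$, for each of the 256 functions $\alpha$;
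- $\sigma\leftarrow\sigma'$.

The bits $\xi$ met by following third inputs from a site form the binary expansion of a uniform number in $[0,1]$, its address. The sites reached from the root through first and second inputs have independent addresses. A letter of the first kind, followed by letters of the second kind that spell a word backwards, sets $f=1$ exactly at the sites whose address begins with that word.

Assign to each type an interval of addresses, with length equal to its frequency and endpoints then rounded to $r$ binary digits. Each interval is a union of at most $2r$ dyadic intervals. One scheduled step is simulated by selecting these dyadic intervals in turn, issuing the appropriate gate for each, and ending with $\sigma\leftarrow\sigma'$. The root depends on fewer than $2^{T'+1}$ types, so a polynomial $r$ keeps the effect of rounding on the density below $0.1$. ∎

## V. DISCUSSION

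The growth in the number of order parameters observed in [3] reflects a real obstacle. Unless P = PSPACE, no polynomial-time scheme approximates the magnetization with error below $1/2$ for all noiseless ensembles with one step of memory. For randomized schemes, such as population dynamics or the simulation of networks of polynomial size, the same holds unless BPP = PSPACE. At a fixed positive noise level, a polynomial-time scheme with error below $\theta/2$ would solve every problem in #P. If the dependence on $\sigma_0$ is deleted from the gates (3), all these problems are solvable in polynomial time.

These are worst-case statements. Our ensembles are designed for the purpose, and their macroscopic behavior is decided by trajectories of exponentially small probability. Some sensitivity of this kind is unavoidable, because direct simulation is efficient whenever a network of polynomial size already follows the limit. The results are thus compatible with the success of the approximations in [8–10]. They show that, under the above complexity assumptions, a guarantee of accuracy at polynomial cost must restrict the ensemble.

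Two questions remain open. We have not proved hardness for one-bit sites with one step of memory, fixed $k$ and no external signal. In particular, nothing here applies to the specific threshold networks of [3–5]. At positive noise we have only placed the problem between #P-hardness and PSPACE, and it would be interesting to know whether its complexity changes at a critical noise level.

## Appendix A: Proof of Proposition III.1

Give every site $K$ further inputs, with $K$ odd, so that $k=K+2$. Let $\hat m$ be their mean spin. On the tree these inputs are independent, with magnetization $m(t)$ at time $t$. By Hoeffding's inequality,

$$\Pr\big(|\hat m-m(t)|>\eta\big)\le\Delta:=2e^{-K\eta^2/2}.\tag{A1}$$

Put $t_*=T+B+1$, and choose $K$, polynomial in $t_*$ and $1/\eta$, such that

$$(K+3)^{t_*}\Delta\le\theta/200.\tag{A2}$$

We first extend the schedule. Let $f_E$ be the frequency of $E$. In the step $T\to T+1$, sites of type $E$ keep their state. Every other type is split into two variants, so that it outputs 1 with probability $(1/2-y)/(1-f_E)$ and 0 otherwise. The density before the noise acts is $1/2+x-y$, so

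$$m(T+1)=2\theta(x-y).$$

In all later steps a site applies its *final gate*, chosen by a further splitting of its type. With probability $3/4$ this is the majority of the $K$ extra inputs, and with probability $1/8$ each it is the constant 0 or 1. Then

$$m(t+1)=h(m(t)),\qquad h(m)=\tfrac34\,\theta\,\langle\operatorname{sgn}\hat m\rangle_m,$$

where the average is over independent inputs of magnetization $m$.

The function $h$ is odd, and $h'(m)$ is a positive multiple of $(1-m^2)^{(K-1)/2}$. So $h$ is increasing and concave on $[0,1]$. By (A1), $h(0.35\,\theta)\ge\frac34\theta(1-2\Delta)\ge0.7\,\theta$. Consequently

$$\min(2m,\ 0.7\,\theta)\le h(m)\le0.75\,\theta\qquad(0\le m\le1).\tag{A3}$$

If $|x-y|\ge2^{-B}$, it follows that $m(t_*)$ has the sign of $x-y$ and modulus in $[0.7\,\theta,\,0.75\,\theta]$.

We now give each variant a time-independent gate. If $\hat m>-0.85\,\theta$, it applies its final gate. Otherwise it finds the time $t\le T$ for which $\tilde m(t)$ is closest to $\hat m$, breaking ties arbitrarily, and applies its gate for the step $t\to t+1$. This gate has the form (3), and its table can be written in polynomial time.

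Run the scheduled and the time-independent networks with the same types and the same noise. By (4) and $\eta\le\theta/50$, a site with $|\hat m-m(t)|\le\eta$ selects the gate that the schedule prescribes. The state of the root at time $t_*$ depends on at most $(K+3)^{t_*}$ updates. By (A1) and (A2), with probability at least $1-\theta/200$ all of them satisfy this inequality in the scheduled network. On that event the two networks agree on all these updates, by induction on time. The time-independent network therefore has, at time $t_*$, a magnetization of the correct sign and of modulus in $[0.69\,\theta,\,0.76\,\theta]$.

Finally, suppose that its magnetization has modulus in this interval at some time $t$. By (A1), the root then applies its final gate with probability at least $1-\Delta$. Hence $|m(t+1)-h(m(t))|\le2\Delta\le\theta/100$. By (A3), $m(t+1)$ has the same sign and its modulus lies in the same interval. This proves the claim for all $t\ge t_*$. ∎

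## Appendix B: Proof of Proposition III.3

Let hop $i$ of a given round begin at time $\tau_i$, so that $\tau_{i+1}=\tau_i+2$. All relays are OFF at time $\tau_1$. By (8), a site that performs hop $i$ is ON afterwards exactly when some input is ON at time $\tau_i$ and both inputs are OFF at time $\tau_i+1$. One of its inputs must therefore turn OFF in that step. For $i=1$, only a site of type $E$ can do so. For $i>1$, only a relay that was ON after hop $i-1$ can do so.

Call a site *live* if it has type $E$ and a nonzero stream, an event of probability $\|\mu\|$. By induction we obtain:

(∗) A site that is ON after performing hop $i$ is joined by a path of length $i$, with relays in its interior, to a live site whose bit in the current round is 1.

A union bound over these paths gives the last assertion of the proposition.

Condition on the root having type $C$. For each of the $2^d$ sites $v$ at depth $d$, let $v=v_0,v_1,\dots,v_d$ be the path to the root. Let $s_i$ be the input of $v_i$ other than $v_{i-1}$. Take the times $\tau_i$ in the round of the marker, and put $\tau_i'=\tau_i+2$ for $i<d$ and $\tau_d'=\tau_d+1$.

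Say that $s_i$ *blocks* if it is a clock site that is ON at time $\tau_i'$, or a relay with a clock input that is ON at time $\tau_i$. The probability that it does not block is

$$\pi_i=1-c(\tau_i')-\omega\big[1-(1-c(\tau_i))^2\big]\ge0.994.$$

Let $\mathcal R_v$ be the event that $v$ is live, that $v_1,\dots,v_{d-1}$ are relays, and that no $s_i$ blocks. The subtrees at $v,s_1,\dots,s_d$ and the types on the rest of the path are independent. Hence

$$\sum_v\Pr(\mathcal R_v,\ v\text{ has stream }z)=G\mu(z),\qquad G=2^d\omega^{d-1}\prod_{i=1}^d\pi_i\ge1.96^d\ge2^{0.9d}.\tag{B1}$$

*If the root receives the marker, then some $\mathcal R_v$ occurs.* Trace back the inputs that turn OFF. This gives a path from a live site along which $v_i$ is ON after hop $i$ and, for $i<d$, turns OFF in the first step of hop $i+1$. The first fact forces $s_i$ to be OFF at time $\tau_i+1$. The second forces it, for $i<d$, to be OFF at time $\tau_i+2$. Hence no $s_i$ blocks.

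Now let $\mathcal R_v'\subseteq\mathcal R_v$ be the event that, in addition, for every $i$:

1. neither $s_i$ nor any input of $s_i$ is a cell;
2. there is no live site at depth $0,\dots,d$ in the subtree at $s_i$.

Given $\mathcal R_v$, the subtree at $s_i$ is conditioned only on an event of probability $\pi_i$. Therefore

$$\Pr(\mathcal R_v\setminus\mathcal R_v'\mid\mathcal R_v)\le\frac{d\,(3\kappa+2^{d+1}\|\mu\|)}{0.994}\le\gamma:=4d\,(\kappa+2^d\|\mu\|).\tag{B2}$$

The events $\mathcal R_v'$ are disjoint, because condition 2 excludes a second live site at depth $d$.

*On $\mathcal R'_v$, the root has the same stream as $v$.* By (∗) and condition 2, the root receives 0 in every round in which $v$ has the bit 0. Consider a round in which $v$ has the bit 1, and let $\tau_i$ and $\tau_i'$ now refer to this round. It is not later than the round of the marker. Since clock sites never turn OFF, no $s_i$ blocks at these times either.

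By (∗) and condition 2, any relay among the $s_i$ and their inputs is OFF at the beginning of every hop. Together with condition 1 and the absence of blocking, this shows that $s_i$ is OFF at times $\tau_i+1$ and $\tau_i'$. Also, (∗) and condition 2 show that $v_i$ is the only site of the path that can be ON after hop $i$.

Suppose that $v_{i-1}$ is ON at time $\tau_i$, as is the case for $i=1$. Then it is OFF at time $\tau_i+1$. For $i=1$ this is its instruction, and for $i>1$ it holds because its inputs $v_{i-2}$ and $s_{i-1}$ are OFF at time $\tau_i=\tau'_{i-1}$. Since $s_i$ is also OFF at time $\tau_i+1$, the site $v_i$ is ON after hop $i$. By induction the root receives the bit 1.

Define $\nu'(z)=\sum_v\Pr(\mathcal R_v',\ v\text{ has stream }z)$. We have shown that $\nu'\le\nu/\rho$, and $\nu'\le G\mu$ by (B1). Both $\nu/\rho$ and $G\mu$ have mass at most $\sum_v\Pr(\mathcal R_v)=G\|\mu\|$, while $\nu'$ has mass at least $(1-\gamma)G\|\mu\|$ by (B2). Hence $\|\nu/\rho-G\mu\|\le2\gamma G\|\mu\|$, which is (9). ∎
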